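# THE LEAST TRIMMED SQUARES WITH AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

## The exact order of the truncated error of fit

Let the trimming proportion be fixed and the disturbances be i.i.d. with a symmetric, strictly unimodal density. The squared errors of the least trimmed squares fitted values, each truncated at one, are shown to sum to $O_P(p)$ uniformly over all $n\times p$ design matrices. For every design of rank $p$ the sum is also at least a multiple of $p$, with probability tending to one as $p$ grows. The main tool is an entropy bound for a clipped linear subspace which does not depend on $n$.

*Keywords:* robust regression, the least trimmed squares, arbitrary design, leverage points, metric entropy

*AMS Subject Classification:* 62J05, 62F35, 62C20

## INTRODUCTION AND NOTATIONS

Víšek [16] proved the $\sqrt n$-consistency of Rousseeuw's least trimmed squares [14]. Many of his hypotheses concern the explanatory variables. Their number is fixed, their average fourth moments are bounded, their second moments converge, and the empirical distributions of their linear combinations converge at the rate $n^{-1/2}$.

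The ordinary least squares have a property which needs nothing of this kind. For centered i.i.d. disturbances with variance $\sigma^2$, the expected sum of squared errors of the fitted values is $\sigma^2$ times the rank of the design, whatever the design may be. We ask whether the least trimmed squares have a counterpart of this property.

Let $n,p\ge1$, let $X$ be any real matrix with rows $x_1^T,\dots,x_n^T$, where $x_i\in R^p$, and let

$$Y_i=x_i^T\beta^0+e_i,\qquad i=1,\dots,n. \tag{1}$$

The matrix $X$ is nonrandom except in Theorem 2 and Corollary 2. Fix $\alpha\in(0,1)$, put $h=\lfloor(1-\alpha)n\rfloor$ and suppose that $h\ge1$. The squares of the residuals $r_i(\beta)=Y_i-x_i^T\beta$, in increasing order, are $r^2_{(1)}(\beta)\le\dots\le r^2_{(n)}(\beta)$, and $e^2_{(j)}=r^2_{(j)}(\beta^0)$. Indicators are written $I\{\cdot\}$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** An *LTS estimate* is any minimizer over $R^p$ of

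$$T(\beta)=\sum_{j=1}^h r^2_{(j)}(\beta). \tag{2}$$

A minimizer exists, because $T$ is the minimum of finitely many least squares criteria. It need not be unique, and our statements cover all minimizers.

**Assumptions A.** *The disturbances $e_i$ are independent with a common density $f$, which is even and strictly decreasing on $(0,\infty)$.*

No moments and no smoothness are required. Define $u=u_\alpha>0$ by $P(|e_1|>u)=\alpha$. The letters $c$ and $C$ denote positive constants which depend only on $f$ and $\alpha$ and may change from line to line. In particular, they never depend on $n$, $p$ or $X$.

For $v\in R^n$ put

$$D(v)=\sum_{i=1}^n\min\{v_i^2,1\}. \tag{3}$$

We call $D(X(\hat\beta-\beta^0))$ the *truncated error of fit*. If it is at most $m$, then all but $m$ of the fitted values have total squared error at most $m$. Under Assumptions A we shall show that, for every design of rank $p$, every LTS estimate satisfies

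$$cp\ \le\ D\big(X(\hat\beta-\beta^0)\big)\ \le\ Cp \tag{4}$$

with probability at least $1-Ce^{-cp}$ (Theorems 1 and 3). The upper bound increases only by $Cs$ when $s$ cases are replaced arbitrarily. For i.i.d. explanatory vectors independent of the disturbances, it yields a truncated prediction risk of order $p/n$, whatever their distribution (Theorem 2). If $f$ has finite Fisher information, no estimator improves the order $p$ in the minimax sense, on any design of rank $p$ (Assertion 1). The truncation cannot be dropped (Assertion 2).

The asymptotic theories of the least trimmed squares in [2, 3, 16, 17] keep $p$ fixed and restrict the explanatory variables, and [18] treats a penalized version. The closest results known to us concern other estimators.

- The $\rho$-estimators of Baraud, Birgé and Sart [1] admit any fixed design and need no moments. Their bounds, in Hellinger loss, come from Vapnik–Chervonenkis theory and lose a logarithmic factor.
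- D'Orsi, Novikov and Steurer [6] obtain the order $p$, without truncation, for Huber's estimator and much more general symmetric disturbances. They assume that no vector in the column space of $X$ has most of its norm on $O(p)$ coordinates.
- Mourtada, Vaškevičius and Zhivotovskiy [12] allow any random design and a misspecified model, with a bounded conditional second moment of the response. They obtain an excess risk of order $p/n$ in expectation, and with an additional logarithm in high probability.

For the least trimmed squares, the Vapnik–Chervonenkis argument would likewise give $p\log(en/p)$ in place of $p$. Lemma 1 below removes the logarithm.

## ACCURACY OF THE LEAST TRIMMED SQUARES FOR AN ARBITRARY DESIGN

Let $V\subset R^n$ be the column space of $X$, so that $\dim V\le p$. Put $\tau(z)=\max\{-1,\min\{z,1\}\}$ and apply $\tau$ to vectors coordinatewise. Then $D(v)=\|\tau(v)\|^2$. For $k>0$ let

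$$B_k=\{\tau(v):\ v\in V,\ D(v)\le k\}.$$

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. If $k\ge2p$ and $0<\delta\le1$, then any subset of $B_k$ whose mutual distances exceed $\delta\sqrt k$ has at most $(C_0/\delta)^{3p}$ elements.*

*Proof.* For $S\subset\{1,\dots,n\}$ let $v_S$ be the restriction of $v$ to $S$, and put

$$\ell_i(S)=\sup\{v_i^2:\ v\in V,\ \|v_S\|\le1\}\in[0,\infty],\qquad \Lambda(S)=\sum_{i=1}^n\min\{\ell_i(S),1\}. \tag{5}$$

Say that $S$ *suits* $v$ if

$$\|v_S\|^2\le4p\qquad\text{and}\qquad\Lambda(S)\le12k .$$

We show that a random set suits each vector fairly often, while a fixed set suits few well separated vectors.

Let $S$ contain each index independently with probability $q=p/k\le1/2$. Fix $v\in V$ with $D(v)\le k$, and let $L=\{i:|v_i|>1\}$. Then $|L|\le k$, so

$$P(S\cap L=\emptyset)\ge(1-q)^k\ge4^{-qk}=4^{-p}.$$

Given this event, $S$ contains each index outside $L$ independently with probability $q$. The conditional mean of $\|v_S\|^2$ is therefore at most $qk=p$. By Assertion A.1, that of $\Lambda(S)$ is at most $|L|+2p/q\le3k$. Two applications of Markov's inequality give

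$$P(S\text{ suits }v)\ge\tfrac12\,4^{-p}. \tag{6}$$

Now fix $S$ with $\Lambda(S)\le12k$, and put $J=\{i:\ell_i(S)>1\}$ and $\varepsilon=\delta\sqrt k/4$. Then

$$|J|\le12k,\qquad\sum_{i\notin J}\ell_i(S)\le12k .$$

For $i\notin J$, the coordinate $v_i$ is a linear function of $v_S$, of norm $\ell_i(S)^{1/2}$. Hence $v_S\mapsto v_{J^c}$ is a linear map, defined on a space of dimension at most $p$, whose squared Hilbert–Schmidt norm is at most $12k$. It follows that $\{v_{J^c}:v\in V,\ \|v_S\|^2\le4p\}$ is an ellipsoid with semiaxes $a_1,\dots,a_p\ge0$ satisfying $\sum_j a_j^2\le48pk$. By Assertion A.2 it is covered by

$$N_1\le2^p\,(1+192k/\varepsilon^2)^{p/2}\le(112/\delta)^p$$

balls of radius $\varepsilon$.

If $J\neq\emptyset$, apply Lemma A.1 to the functions $i\mapsto(1+\tau(v_i))/2$ on $J$, with $\eta=\delta^2/768$. When two of them have mean absolute difference at most $\eta$, the corresponding vectors satisfy $\|\tau(v)_J-\tau(w)_J\|^2\le4|J|\eta\le\varepsilon^2$. So $\{\tau(v)_J:v\in V\}$ is covered by

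$$N_2\le e(p+1)\,(1536e/\delta^2)^p$$

balls of radius $\varepsilon$. For empty $J$ take $N_2=1$.

Since $\tau$ is 1-Lipschitz, the vectors suited by $S$ fall into at most $N_1N_2$ classes, within each of which

$$\|\tau(v)-\tau(w)\|^2\le(2\varepsilon)^2+(2\varepsilon)^2<\delta^2k .$$

Finally, let $\tau(v^1),\dots,\tau(v^N)\in B_k$, with $v^j\in V$, have mutual distances exceeding $\delta\sqrt k$. Each class contains at most one $v^j$. Taking the expectation of the number of $v^j$ suited by the random set $S$, and using (6), we obtain

$$\tfrac12\,4^{-p}N\le(112/\delta)^p\,e(p+1)\,(1536e/\delta^2)^p .$$

This proves the lemma. □

**Remark 1.** Sampling so as to miss a small set of indices is the device of Clarkson and Shor [4]. For set systems, a related refinement of Haussler's bound is the shallow packing lemma [7]. Assertion A.1 is a form of the bound on sampled leverages in [5].

It matters that $D$ counts large coordinates of both signs. Let $V$ consist of the quadratic polynomials in $i$, and clip to $[0,1]$ instead of $[-1,1]$. The vectors $v_i=1-(i-j)^2$, $j=1,\dots,n$, then become the $n$ coordinate vectors, and no bound free of $n$ is possible.

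**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent. Let the measurable function $g$ satisfy $g(\xi,0)=0$ and $|g(\xi,z)-g(\xi,z')|\le K|z-z'|$ for $z,z'\in[-1,1]$. Put*

$$Z(v)=\sum_{i=1}^n\big[g(\xi_i,\tau(v_i))-Eg(\xi_i,\tau(v_i))\big].$$

*For any $k>0$, $a>0$ and $t\ge0$, each of the following holds with probability at least $1-e^{-t}$:*

$$\sup_{v\in V,\ D(v)\le k}Z(v)\le C_1K\sqrt{k\,\big(p\log(e+p/k)+t\big)}, \tag{7}$$

$$Z(v)\le aD(v)+C_2\,(p+t)\qquad\text{for all }v\in V. \tag{8}$$

*Here $C_1$ is absolute and $C_2$ depends only on $a$ and $K$.*

*Proof.* The variable $Z(v)$ depends only on $\tau(v)$, and $Z(0)=0$. By Hoeffding's inequality [9],

$$P(|Z(v)-Z(w)|>y)\le2\exp\left\{-\frac{y^2}{2K^2\|\tau(v)-\tau(w)\|^2}\right\}.$$

The set $B_k$ contains $0$ and lies within distance $\sqrt k$ of it. For $0<\delta\le1$, Lemma 1 shows that it is covered by at most

$$\big(C_0\max\{1,\sqrt{2p/k}\}/\delta\big)^{3p}$$

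balls of radius $\delta\sqrt k$. (When $k<2p$, use $B_k\subset B_{2p}$.) Lemma A.2 now gives (7).

For (8), put $b=\max\{1,12C_1^2K^2/a^2\}$. Apply (7) with $k_j=2^jb(p+t)$ and $t_j=t+j+1$, for $j=0,1,\dots$. The probabilities of failure sum to less than $e^{-t}$. Since

$$p\log(e+p/k_j)+t_j\le2p+t+j+1\le3k_j/b,$$

on the remaining event we have $Z(v)\le ak_j/2$ whenever $D(v)\le k_j$. Choosing the least such $j$ gives $Z(v)\le aD(v)+ak_0/2$. □

We compare the trimmed criterion with one which has a nonrandom threshold. Put

$$\rho(z)=\min\{z^2,u^2\},\qquad W(v)=\sum_{i=1}^n\big[\rho(e_i)-\rho(e_i-v_i)\big].$$

**Lemma 3.** *Let Assumptions A hold. For any $k>0$ and $t\ge0$, each of the following holds with probability at least $1-e^{-t}$:*

$$\sup_{v\in V,\ D(v)\le k}W(v)\le C\sqrt{k\,\big(p\log(e+p/k)+t\big)}, \tag{9}$$

$$W(v)\le-cD(v)+C(p+t)\qquad\text{for all }v\in V. \tag{10}$$

*Proof.* The function $M(y)=E[\rho(e_1-y)-\rho(e_1)]$ is even and Lipschitz, and $M(0)=0$. For $y>0$,

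$$M'(y)=2\int_0^uz\,[f(z-y)-f(z+y)]\,dz .$$

The integrand is nonnegative, so $M$ is nondecreasing on $[0,\infty)$. For $y\le u/8$, keeping only $z\in[u/2,u]$ gives

$$M'(y)\ge u\left[\int_{u/2-y}^{u/2+y}f-\int_{u-y}^{u+y}f\right]\ge2uy\,[f(5u/8)-f(7u/8)].$$

Consequently there is $\kappa=\kappa(f,\alpha)>0$ such that

$$M(y)\ge\kappa\min\{y^2,1\}\qquad\text{for all }y. \tag{11}$$

Choose $A\ge\max\{1,u\}$ with $u^2P(|e_1|>A)\le\kappa/2$, and define

$$g(\xi,z)=\rho(\xi)-\rho(\xi-2Az)+u^2z^2I\{|\xi|>A\},\qquad|z|\le1 .$$

This function satisfies the conditions of Lemma 2 with $K=4Au+2u^2$. For all real $\xi$ and $y$,

$$\rho(\xi)-\rho(\xi-y)\le g(\xi,z),\qquad\text{where }z=\tau(y/2A). \tag{12}$$

Indeed, if $|y|\le2A$ then $2Az=y$. If $|y|>2A$ and $|\xi|\le A$, then $\rho(\xi-y)=\rho(\xi-2Az)=u^2$. If $|y|>2A$ and $|\xi|>A$, the last term of $g$ equals $u^2$, which bounds any difference of values of $\rho$.

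For the same $z$ we have $z^2\le\min\{4A^2z^2,1\}=\min\{y^2,1\}$. By (11) and the choice of $A$,

$$Eg(e_1,z)\le-\tfrac\kappa2\min\{y^2,1\}.$$

Summing (12) over the cases, we get

$$W(v)\le Z(v/2A)-\tfrac\kappa2D(v),$$

where $Z$ is formed with $\xi_i=e_i$. As $v/2A\in V$ and $D(v/2A)\le D(v)$, inequality (9) follows from (7). Inequality (10) follows from (8) with $a=\kappa/4$. □

For any real numbers $r_1,\dots,r_n$ with ordered squares $r^2_{(j)}$, a termwise check gives

$$\sum_{j\le h}r^2_{(j)}=\sum_{i=1}^n\rho(r_i)-(n-h)u^2+\Big[\sum_{j\le h}(r^2_{(j)}-u^2)_++\sum_{j>h}(u^2-r^2_{(j)})_+\Big]. \tag{13}$$

This is the familiar duality for sums of ordered values, see e.g. [13]. The bracket is nonnegative. Let $\Delta$ be its value for $r_i=e_i$. Then

$$T(\beta^0)-T(\beta)\le\Delta+W\big(X(\beta-\beta^0)\big)\qquad\text{for all }\beta. \tag{14}$$

Thus the $h$th order statistic has to be studied only at $\beta^0$, where it does not involve the design.

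**Lemma 4.** *Under Assumptions A there is $c_0=c_0(f,\alpha)\in(0,\alpha)$ such that, for $1\le t\le c_0n$, with probability at least $1-2e^{-t}$,*

$$\Delta\le Ct\qquad\text{and}\qquad e^2_{(h+s)}\le4u^2\quad\text{for all integers }0\le s\le c_0n. \tag{15}$$

*Proof.* Let $G$ and $G_n$ be the true and the empirical distribution functions of the $e_i^2$. The function $G$ is strictly increasing on $[0,\infty)$, and its density on $(0,4u^2]$ is at least $g_0=f(2u)/(2u)>0$. Choose $c_0>0$ with

$$c_0+\sqrt{c_0/2}\le G(4u^2)-(1-\alpha).$$

Put $\eta=\sqrt{t/(2n)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [11], $\sup|G_n-G|\le\eta$ with probability at least $1-2e^{-t}$. On this event, ties being a null event,

$$G(e^2_{(h+s)})\le1-\alpha+s/n+\eta\le G(4u^2).$$

This is the second claim. We also obtain $g_0|e^2_{(h)}-u^2|\le\eta+1/n$.

The number of nonzero terms of $\Delta$ is at most $|nG_n(u^2)-h|\le n\eta+1$, and each is at most $|e^2_{(h)}-u^2|$. Hence $\Delta\le n(\eta+1/n)^2/g_0\le3t/g_0$. □

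An *$s$-corruption* of the sample is any data set obtained by replacing at most $s$ of the pairs $(x_i,Y_i)$ by arbitrary pairs. The replacement may depend on the whole sample, and $s=0$ gives the sample itself. Below, $X$ always denotes the original design.

**Theorem 1.** *Let Assumptions A hold. There is $C_*=C_*(f,\alpha)$ such that, for all $n$, $p$, $X$ and $t\ge0$, the following is true with probability at least $1-e^{-t}$. For every $s\ge0$, every LTS estimate $\hat\beta$ computed from any $s$-corruption of the sample satisfies*

$$\sum_{i=1}^n\min\big\{(x_i^T(\hat\beta-\beta^0))^2,\,1\big\}\le C_*(p+s+t). \tag{16}$$

*In particular, for $s=0$ and any measurable choice of $\hat\beta$, the mean of the left hand side is at most $2C_*p$.*

*Proof.* Put $t'=t+2$. The left hand side of (16) never exceeds $n$. If $C_*\ge3/c_0$, there is therefore nothing to prove when $t'>c_0n$ or $s>c_0n$.

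Otherwise we work on the event where (10) and (15) hold with $t'$ in place of $t$. It does not depend on $s$, and its probability is at least $1-3e^{-t'}\ge1-e^{-t}$.

Let $\tilde T$ be the criterion (2) for the corrupted data. Of the $h+s$ cases with the smallest $e_i^2$, at least $h$ are untouched. By (15),

$$\tilde T(\beta^0)\le\sum_{j\le h+s}e^2_{(j)}\le T(\beta^0)+4u^2s .$$

Take any $\beta$, put $v=X(\beta-\beta^0)$, and apply (13) to the corrupted residuals. Each replacement changes the sum of the values of $\rho$ by at most $u^2$, so

$$\tilde T(\beta)\ge\sum_{i=1}^n\rho(e_i-v_i)-u^2s-(n-h)u^2=T(\beta^0)-\Delta-W(v)-u^2s .$$

Subtracting, and using (10) and (15), we arrive at

$$\tilde T(\beta)-\tilde T(\beta^0)\ge cD(v)-C(p+s+t)\qquad\text{for all }\beta\in R^p. \tag{17}$$

At $\beta=\hat\beta$ the left hand side is nonpositive, which proves (16). Integration of the tail gives the bound on the mean. □

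**Remark 2.** The proof uses only $\tilde T(\hat\beta)\le\tilde T(\beta^0)$. So it also covers minimization over any set containing $\beta^0$, as in [16]. It makes no claim about arbitrary solutions of the normal equations.

To pass to the coefficients, let $\lambda_n(m)$ be the minimum, over index sets $L$ with $|L|\le m$, of the smallest eigenvalue of $\sum_{i\notin L}x_ix_i^T$.

**Corollary 1.** *In the setting of Theorem 1 put $m=C_*(p+s+t)$. On the event of that theorem,*

$$\lambda_n(m)\,\|\hat\beta-\beta^0\|^2\le m. \tag{18}$$

*In particular, let $p$ be fixed, let $s=0$, and let $x_1,x_2,\dots$ be a sequence for which $Q_n=n^{-1}\sum_{i\le n}x_ix_i^T$ tends to a regular matrix $Q$. Then $\sqrt n(\hat\beta-\beta^0)=O_P(1)$.*

*Proof.* Let $v=X(\hat\beta-\beta^0)$ and $L=\{i:|v_i|>1\}$. By (16), $|L|\le m$ and $\sum_{i\notin L}v_i^2\le m$. This gives (18).

If $Q_n\to Q$, then $\|x_n\|^2/n=\operatorname{tr}Q_n-(1-1/n)\operatorname{tr}Q_{n-1}\to0$, and hence $\max_{i\le n}\|x_i\|^2/n\to0$. So for each fixed $m$, the ratio $\lambda_n(m)/n$ tends to the smallest eigenvalue of $Q$. □

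Thus, of the conditions on the design in Theorem 1 of [16], the convergence of $Q_n$ to a regular matrix suffices.

**Theorem 2.** *Let Assumptions A hold. Let $x_1,\dots,x_n$ be i.i.d. with an arbitrary distribution $\mu$ on $R^p$, and independent of the disturbances. For $t\ge0$, with probability at least $1-e^{-t}$, for every $s\ge0$ every LTS estimate computed from any $s$-corruption satisfies*

$$\int\min\big\{(x^T(\hat\beta-\beta^0))^2,\,1\big\}\,d\mu(x)\le C\,\frac{p+s+t}{n}. \tag{19}$$

*The constant does not depend on $\mu$.*

*Proof.* We use symmetrization with an offset, as in [10]. Put $\varphi_b(x)=\tau(x^Tb)^2$ and

$$U=\sup_{b\in R^p}\Big[n\int\varphi_b\,d\mu-2\sum_{i=1}^n\varphi_b(x_i)\Big].$$

Let $(x_i')$ be an independent copy of $(x_i)$, and let $\xi_i$ be independent random signs. We have

$$\varphi_b(x_i')-2\varphi_b(x_i)=\tfrac32[\varphi_b(x_i')-\varphi_b(x_i)]-\tfrac12[\varphi_b(x_i')+\varphi_b(x_i)].$$

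Exchanging $x_i$ with $x_i'$ changes the sign of the first bracket and preserves the second. By Jensen's inequality, for $\theta>0$,

$$Ee^{\theta U}\le E\exp\Big\{\frac\theta2\sup_b\sum_i\big[(3\xi_i-1)\varphi_b(x_i')+(-3\xi_i-1)\varphi_b(x_i)\big]\Big\}\le Ee^{\theta U'},$$

where $U'=\sup_b\sum_i(3\xi_i-1)\varphi_b(x_i)$. The last step splits the supremum and uses the Cauchy–Schwarz inequality.

Apply (8) conditionally on the design, with $g(\xi,z)=3\xi z^2$, $K=6$ and $a=1$. It gives $P(U'>C_2(p+t))\le e^{-t}$ for all $t\ge0$. For $\theta=1/(2C_2)$ we get $Ee^{\theta U}\le2e^{p/2}$. By Markov's inequality, $U\le C(p+t)$ with probability at least $1-e^{-t}/2$.

Theorem 1, applied conditionally on the design, gives $\sum_i\varphi_{\hat\beta-\beta^0}(x_i)\le C(p+s+t)$ with probability at least $1-e^{-t}/2$. The two bounds together yield (19). □

**Corollary 2.** *Suppose in addition that, for some $a,q>0$, we have $\mu\{x:|x^Tb|\ge a\}\ge q$ for every unit vector $b$. If the right hand side of (19) is less than $q$, then on the event of Theorem 2,*

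$$\|\hat\beta-\beta^0\|^2\le\frac{C(p+s+t)}{q\,a^2\,n}.$$

*Proof.* The integral in (19) is at least $q\min\{a^2\|\hat\beta-\beta^0\|^2,1\}$. □

So the rate $\sqrt{p/n}$ holds for $p$ up to a constant multiple of $qn$, with no moment condition on either the explanatory variables or the disturbances.

## SHARPNESS OF THE BOUND

In this section the data are not corrupted. We first show that the order $p$ is attained on every design of rank $p$.

**Theorem 3.** *Let Assumptions A hold and let $X$ have rank $p$. With probability at least $1-Ce^{-cp}$, every LTS estimate satisfies $D(X(\hat\beta-\beta^0))\ge cp$.*

*Proof.* We show that minimization lowers $T$ by a multiple of $p$, and that no point with a small truncated error does so. Note that $p\le n$.

Let $H$ be the set of indices of the $h$ smallest $e_i^2$, and let $z=(e^2_{(h+1)})^{1/2}$. The set $H$ is uniformly distributed among the sets of size $h$. Given $(H,z)$, the variables $e_i$, $i\in H$, are independent with density proportional to $f$ on $(-z,z)$; compare Lemma 2 of [16].

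Fix $p$ linearly independent rows of $X$. The number of them in $H$ is hypergeometric, with mean $ph/n\ge(1-\alpha)p/2$. Let $d$ be the rank of the submatrix $X_H$. By Hoeffding's inequality for sampling without replacement [9] and the Dvoretzky–Kiefer–Wolfowitz inequality, the event

$$d\ge(1-\alpha)p/4,\qquad u/2\le z\le2u \tag{20}$$

has probability at least $1-Ce^{-cp}$.

Condition on a pair $(H,z)$ satisfying (20). The $e_i$, $i\in H$, are then centered and bounded by $2u$, and their variances are at least $\sigma^2=Ee_1^2I\{|e_1|\le u/2\}>0$. Let $\Pi$ be the orthogonal projection onto the column space of $X_H$. The least squares fit to the cases in $H$ shows that

$$T(\beta^0)-\min_\beta T(\beta)\ge\|\Pi e_H\|^2 .$$

By Lemma A.3 there is $c_1=c_1(f,\alpha)>0$ such that, with unconditional probability at least $1-Ce^{-cp}$,

$$T(\beta^0)-\min_\beta T(\beta)\ge c_1p. \tag{21}$$

Now let $0<\varepsilon\le c_0$ and $p\ge1/\varepsilon$. Use (9) and (15) with $k=t=\varepsilon p$, and insert them in (14). With probability at least $1-3e^{-\varepsilon p}$, every $\beta$ with $D(X(\beta-\beta^0))\le\varepsilon p$ satisfies

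$$T(\beta^0)-T(\beta)\le Cp\Big[\varepsilon+\sqrt{\varepsilon\log(e+1/\varepsilon)+\varepsilon^2}\Big].$$

Fix $\varepsilon=\varepsilon(f,\alpha)$ so small that the right hand side is less than $c_1p$. By (21), no such $\beta$ minimizes $T$. For $p<1/\varepsilon$ the statement is trivial once $C$ is enlarged. □

Theorem 3 and Theorem 1, the latter with $t=p$, prove (4). The next assertion is an application of Le Cam's two-point method. Together with Theorem 1 it shows that, when the Fisher information is finite, the least trimmed squares are minimax up to a factor which does not depend on the design.

**Assertion 1.** *Let $X$ have rank $p$. In addition to Assumptions A, let $\sqrt f$ be absolutely continuous with $\mathcal I=4\int((\sqrt f)')^2<\infty$. Then every estimator $\check\beta$ satisfies*

$$\sup_{\beta^0\in R^p}E\,D\big(X(\check\beta-\beta^0)\big)\ge\frac p{16}\min\{1,1/\mathcal I\}.$$

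*Proof.* For $\nu=X\beta^0\in V$ put $\mathcal R_i(\nu)=E_\nu\min\{(x_i^T\check\beta-\nu_i)^2,1\}$, and let $\varepsilon^2=\min\{1,1/\mathcal I\}$. Let $\ell_i$ be the diagonal elements of the orthogonal projection onto $V$, so that $\sum_i\ell_i=p$.

For a given $i$ there is $w\in V$ with $\|w\|\le\varepsilon$ and $w_i=\varepsilon\sqrt{\ell_i}$. Since $\int(\sqrt{f(z-y)}-\sqrt{f(z)})^2dz\le\mathcal Iy^2/4$, the laws of the sample under $\nu$ and $\nu+w$ are at total variation distance at most $\sqrt{\mathcal I}\,\|w\|/2\le1/2$. The value $x_i^T\check\beta$ is at distance at least $w_i/2$ from one of $\nu_i$ and $\nu_i+w_i$. Therefore

$$\mathcal R_i(\nu)+\mathcal R_i(\nu+w)\ge\varepsilon^2\ell_i/8 .$$

Average over $\nu$ in a ball of $V$ whose radius tends to infinity. As $\mathcal R_i$ is bounded, the averages of the two terms differ by $o(1)$. So the lower limit of the average of $\mathcal R_i$ is at least $\varepsilon^2\ell_i/16$. Summation over $i$ finishes the proof. □

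Theorem 1 leaves $O(p)$ fitted values uncontrolled. That many can indeed be arbitrarily wrong, even for normal disturbances.

**Assertion 2.** *Let Assumptions A hold and put $\gamma=P(2u\le e_1\le5u/2)^2>0$. For every $p$, every $K>0$ and all sufficiently large $n$, there is a design of rank $p$ with the following property. With probability at least $1-2e^{-\gamma p/8}$, every LTS estimate has $|x_i^T(\hat\beta-\beta^0)|>K$ for at least $\gamma p/2$ indices $i$.*

*Proof.* Divide the first $3p$ cases into $p$ blocks of three. In block $j$, two rows equal the $j$th coordinate vector and the third is $K/u$ times that vector. All other rows are zero.

Let $y_1\le y_2\le\dots$ be the squared disturbances of the zero rows. For large $n$,

$$T(\beta)=\min_{S\subset\{1,\dots,3p\}}\Big[\sum_{i\in S}r_i^2(\beta)+y_1+\dots+y_{h-|S|}\Big].$$

With probability tending to one as $n\to\infty$, we have $|y_l-u^2|\le u^2/(13p)$ for all $h-3p<l\le h$. On this event, for every $\beta$,

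$$\Big|T(\beta)-\sum_{l\le h-3p}y_l-\sum_{i\le3p}\rho(r_i(\beta))\Big|\le\frac{3u^2}{13}<\frac{u^2}4. \tag{22}$$

Call a block *bad* if the disturbances of its first two cases both lie in $[2u,5u/2]$. By Chernoff's bound there are at least $\gamma p/2$ bad blocks, with probability at least $1-e^{-\gamma p/8}$.

Suppose that block $j$ is bad and $|\beta_j-\beta_j^0|\le u$. The block then contributes at least $2u^2$ to the last sum in (22). Changing $\beta_j$ to $\beta_j^0+2u$ lowers this contribution to at most $3u^2/2$ and affects no other block. By (22), the change strictly lowers $T$.

Hence every LTS estimate has $|\hat\beta_j-\beta_j^0|>u$ in every bad block, and the third fitted value of that block is wrong by more than $K$. □

## APPENDIX

**Lemma A.1.** *Let $V$ be a linear space of dimension at most $p$ of functions on a nonempty finite set $J$. Let $\phi:R\to[0,1]$ be nondecreasing and let $0<\eta\le1$. In the metric $|J|^{-1}\sum_{i\in J}|a_i-b_i|$, the class $\{\phi\circ v:v\in V\}$ is covered by at most $e(p+1)(2e/\eta)^p$ balls of radius $\eta$ centered in the class.*

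The class has pseudo-dimension at most $p$, so this is Haussler's packing bound [8].

**Lemma A.2.** *Let $(Z_a)$ be a centered process with continuous paths, indexed by a bounded set $B\subset R^n$, such that $P(|Z_a-Z_b|>y)\le2\exp\{-y^2/(2K^2\|a-b\|^2)\}$ for all $a\ne b$ and $y>0$. Let $N(\varepsilon)$ be the covering number of $B$ at radius $\varepsilon$. There is an absolute constant $C'$ such that, with probability at least $1-2e^{-t}$,*

$$\sup_{a,b\in B}|Z_a-Z_b|\le C'K\Big[\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon+\sqrt t\,\operatorname{diam}B\Big].$$

This is the tail form of Dudley's inequality, see [15, Theorem 8.1.6].

**Lemma A.3.** *Let $\xi$ have independent centered coordinates, bounded by $K$ and with variances at least $\sigma^2>0$. Let $\Pi$ be an orthogonal projection of rank $d$. Then $P(\|\Pi\xi\|^2<\sigma^2d/2)\le2e^{-c'd}$, where $c'>0$ depends only on $\sigma/K$.*

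This is a special case of the Hanson–Wright inequality, see [15, Theorem 6.2.1].

**Assertion A.1.** *Let $S$ contain each element of a set $S_0\subset\{1,\dots,n\}$ independently with probability $q>0$, and no other elements. In the notation (5),*

$$E\sum_{i\in S_0}\min\{\ell_i(S),1\}\le2p/q .$$

*Proof.* The numbers $\ell_i(S)$, $i\in S$, are the diagonal elements of the orthogonal projection onto $\{v_S:v\in V\}$, so their sum is at most $p$. For $i\in S$ and $\ell=\ell_i(S\setminus\{i\})$, definition (5) gives $\ell_i(S)=\ell/(1+\ell)$, read as $1$ when $\ell=\infty$. Since $\min\{\ell,1\}\le2\ell/(1+\ell)$,

$$\sum_{i\in S_0}I\{i\in S\}\min\{\ell_i(S\setminus\{i\}),1\}\le2p .$$

Take expectations. The set $S\setminus\{i\}$ is independent of the event $\{i\in S\}$, and $\ell_i(S)\le\ell_i(S\setminus\{i\})$. The assertion follows. □

**Assertion A.2.** *An ellipsoid with semiaxes $a_1,\dots,a_p\ge0$ is covered by at most $2^p\big(1+4\sum_ja_j^2/(p\varepsilon^2)\big)^{p/2}$ balls of radius $\varepsilon$.*

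*Proof.* Place the ellipsoid isometrically in $R^p$, and take a maximal set of its points with mutual distances exceeding $\varepsilon$. The balls of radius $\varepsilon$ around these points cover it. The balls of radius $\varepsilon/2$ are disjoint and lie in the ellipsoid with semiaxes $2\max\{a_j,\varepsilon/2\}$. Comparison of volumes bounds their number by $2^p\prod_j(1+4a_j^2/\varepsilon^2)^{1/2}$. The inequality between the geometric and arithmetic means completes the proof. □

## REFERENCES

[1] Y. Baraud, L. Birgé and M. Sart: A new method for estimation and model selection: ρ-estimation. Invent. Math. 207 (2017), 425–517.

[2] V. Berenguer-Rico and B. Nielsen: Least trimmed squares asymptotics: Regression with leverage. Nuffield College Economics Discussion Paper 2023-W01.

[3] P. Čížek: Asymptotics of least trimmed squares regression. CentER Discussion Paper 2004-72, Tilburg University.

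[4] K. L. Clarkson and P. W. Shor: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. 4 (1989), 387–421.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford: Uniform sampling for matrix approximation. In: Proc. ITCS 2015, 181–190.

[6] T. d'Orsi, G. Novikov and D. Steurer: Consistent regression when oblivious outliers overwhelm. In: Proc. ICML 2021; arXiv:2009.14774.

[7] K. Dutta, E. Ezra and A. Ghosh: Two proofs for shallow packings. Discrete Comput. Geom. 56 (2016), 910–939.

[8] D. Haussler: Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A 69 (1995), 217–232.

[9] W. Hoeffding: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963), 13–30.

[10] T. Liang, A. Rakhlin and K. Sridharan: Learning with square loss: Localization through offset Rademacher complexity. In: Proc. COLT 2015.

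[11] P. Massart: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18 (1990), 1269–1283.

[12] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy: Distribution-free robust linear regression. arXiv:2102.12919.

[13] W. Ogryczak and A. Tamir: Minimizing the sum of the k largest functions in linear time. Inform. Process. Lett. 85 (2003), 117–122.

[14] P. J. Rousseeuw: Least median of squares regression. J. Amer. Statist. Assoc. 79 (1984), 871–880.

[15] R. Vershynin: High-Dimensional Probability. Cambridge University Press, Cambridge 2018.

[16] J. Á. Víšek: The least trimmed squares. Part II: √n-consistency. Kybernetika 42 (2006), 181–202.

[17] Y. Zuo: Large sample behavior of the least trimmed squares estimator. arXiv:2210.06460.

[18] Y. Zuo: Non-asymptotic analysis of the performance of the penalized least trimmed squares in sparse models. arXiv:2501.04946.
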